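# On the minimax estimation of linear functionals in inverse problems with noisy eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inverse problem $Y=Af+\varepsilon\xi$ when the singular vectors of $A$ are known and its singular values $b_k>0$ are observed in Gaussian noise of level $\sigma$. Each $b_k$ lies in a known interval whose endpoints have bounded ratio. For every ellipsoid with axes along the singular vectors, every linear functional bounded on it, and all noise levels, we give an explicit formula for the minimax risk, exact up to constant factors in the risk and in $\sigma$. It is attained by unbiased estimation of Chebyshev approximations of $1/b_k$, whose degrees act as regularization parameters.

Consider the value at a point of a periodic function of Sobolev smoothness $1/2<s<\beta+1/2$, with $d_0k^{-\beta}\le b_k\le d_1k^{-\beta}$ and $d_0<d_1$. If $\varepsilon$ is below an explicit power of $\sigma$, the minimax risk has the exact order
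$$\sigma^{\alpha}\,(\log 1/\sigma)^{(\alpha+1)/4}\exp\big(-c\sqrt{\log 1/\sigma}\,\big),\qquad \alpha=(2s-1)/\beta,$$
with an explicit $c>0$. Discarding the eigenvalues that fall below their noise level then loses more than any power of $\log 1/\sigma$. For the same range of $\varepsilon$, we also find the exact rate for every $L^r$ loss with $2<r\le\infty$.

*Keywords:* Noisy operator; Linear functional; Minimax risk; Chebyshev polynomials; Singular value decomposition

## 1. Introduction

Let $A$ be a compact injective operator between two separable Hilbert spaces. An unknown function $f$ is observed through
$$Y=Af+\varepsilon\xi, \tag{1.1}$$
where $\xi$ is a Gaussian white noise. In applications $A$ often has to be measured as well. For a periodic convolution the singular vectors are known, and only the singular values $b_k$ are affected. They are replaced by observations $x_k$ with noise level $\sigma$. As is customary, we speak of noisy eigenvalues.

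Cavalier and Hengartner (2005) obtained oracle inequalities in this model. Marteau (2009) showed that the risk hull method of Cavalier and Golubev (2006) remains stable in it when $\sigma=O(\varepsilon)$. Related models are treated by Efromovich and Koltchinskii (2001), Cavalier and Raimondo (2007), Hoffmann and Reiß (2008) and Delattre et al. (2012). The usual principle goes back at least to Neumann (1997): divide by $x_k$ when it exceeds its noise level, and give up the frequency otherwise.

Marteau (2009) identifies two resulting errors. One is a perturbation of the data proportional to the signal. The other is the loss of the frequencies beyond a stopping rule. He attributes both to the problem rather than to the method, and asks for procedures that take the first into account. For weighted quadratic losses on ellipsoids, Johannes and Schwarz (2013) found the minimax rates in both noise levels, and thresholded division attains them.

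Less is known about linear functionals, such as the value of $f$ at a point. For a known operator their theory is classical; see Ibragimov and Khasminskii (1985) and Donoho (1994). In deconvolution with an estimated error distribution, plug-in estimators have been analyzed by Comte and Lacour (2010) and Dattner et al. (2016). To our knowledge, the minimax risk has not been determined when the noise in the eigenvalues dominates.

We determine it here in the Gaussian model, for arbitrary ellipsoids and spectra, provided that each $b_k$ is known up to a bounded factor. The perturbation found by Marteau turns out to be the first correction in a divergent series, and optimal regularization consists in truncating this series at the right order for each frequency. One consequence is that thresholded division is in general not rate optimal. For pointwise estimation, the frequencies that determine the risk can lie far beyond the stopping rule, where $b_k/\sigma\to0$.

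Our tools come from the estimation of nonlinear functionals. Combining polynomial approximation with unbiased estimation and moment matching is due to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use the Chebyshev approximation of $1/x$ to estimate a support size. Polyanskiy and Wu (2019) explain by convex duality why the two bounds match for separable functionals. Here the observed sequence $(b_k)$ is a nuisance parameter that multiplies a second unknown sequence, and the coordinates have widely different scales. We handle this with a lower bound based on the projection of Hájek (1968), which does not require the functional to concentrate under the prior.

Section 2 describes the model and the estimator. Section 3 states the main theorem and the rates that follow from it. Section 4 contains the lemmas, and Sections 5 and 6 contain the proofs.

## 2. Regularization by polynomial filters

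### 2.1. Statement of the problem

Let $(\phi_k)_{k\ge1}$ be the eigenbasis of $A^\star A$ and put $\theta_k=\langle f,\phi_k\rangle$. The data are
$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad x_k=b_k+\sigma\zeta_k,\qquad k\ge1, \tag{2.1}$$
where $\varepsilon\ge0$ and $\sigma>0$ are known, and all the $\xi_k,\zeta_k$ are independent standard Gaussian variables. The unknown sequences belong to
$$\Theta=\Big\{\theta:\sum_k\theta_k^2/\rho_k^2\le1\Big\},\qquad \mathcal B=\{b:\ a_k\le b_k\le\bar a_k\ \text{for all }k\}.$$
Here $\rho_k$, $a_k$ and $\bar a_k$ are known positive numbers, and for some $D\ge1$,
$$a_k\le\bar a_k\le Da_k. \tag{2.2}$$
No monotonicity or rate of decay is imposed on any of these sequences.

We want to estimate $F(\theta)=\sum_k\gamma_k\theta_k$. Put $w_k=|\gamma_k|\rho_k$ and assume that $\sum_kw_k^2<\infty$, which means that $F$ is bounded on $\Theta$. The minimax risk is
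$$R=\inf_{\hat F}\ \sup_{\theta\in\Theta,\ b\in\mathcal B}\mathbb E\big(\hat F-F(\theta)\big)^2,$$
where the infimum is over all estimators. Two quantities will appear throughout:
$$q_k=\frac{\sqrt{\bar a_k}-\sqrt{a_k}}{\sqrt{\bar a_k}+\sqrt{a_k}},\qquad v_{kj}(\sigma)=j!\Big(\frac{\sigma}{a_k}\Big)^{2j},\quad j\ge0. \tag{2.3}$$
By (2.2), $q_k\le\bar q:=(\sqrt D-1)/(\sqrt D+1)<1$. We use the convention $0^0=1$.

### 2.2. Division by the noisy eigenvalues

Up to a deterministic cap, the stopping rule in Marteau (2009) is
$$M=\min\{k:\ |x_k|\le\sigma\log^{3/2}(1/\sigma)\}-1. \tag{2.4}$$
For $k\le M$, his expansion (3.6) assigns to $y_k/x_k$ the approximate variance $\varepsilon^2b_k^{-2}+\sigma^2\theta_k^2b_k^{-2}$.

In a linear functional, the biases of the coordinates add up, while their random errors partly cancel. It is therefore worth accepting a much larger variance in each coordinate in exchange for a smaller bias.

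Let $H_j$ denote the Hermite polynomials, normalized so that $\mathbb EH_j(\zeta)^2=j!$. Formally, an unbiased estimator of $1/b$ from $x=b+\sigma\zeta$ has the expansion $\sum_j(-\sigma)^jb^{-j-1}H_j(\zeta)$. Its product with $y$ would have variance
$$\varepsilon^2b^{-2}\sum_{j\ge0}j!(\sigma/b)^{2j}+\theta^2\sum_{j\ge1}j!(\sigma/b)^{2j}.$$
The leading terms of these two series are those of the previous approximation, but both series diverge. Accordingly, the exactly unbiased estimator used by Andrews and Armstrong (2017) has infinite variance.

### 2.3. The estimator

We drop the index $k$ for a moment. Let $T_K$ be the Chebyshev polynomial of degree $K\ge0$, and set
$$r_K(z)=T_K\Big(\frac{\bar a+a-2z}{\bar a-a}\Big)\Big/T_K\Big(\frac{\bar a+a}{\bar a-a}\Big),\qquad P_K(z)=\frac{1-r_K(z)}{z}.$$
If $\bar a=a$, take $r_K(z)=(1-z/a)^K$. Then $P_0=0$, and for $K\ge1$, $P_K$ is a polynomial of degree $K-1$ that approximates $1/z$ on $[a,\bar a]$. Following Stefanski (1989), define the real polynomial
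$$h_K(x)=\mathbb E\,P_K(x+i\sigma\zeta'),\qquad \zeta'\sim\mathcal N(0,1).$$
Given a sequence of degrees $(K_k)$, our estimator is
$$\hat\theta_k=y_k\,h_{K_k}(x_k),\qquad \hat F=\sum_k\gamma_k\hat\theta_k, \tag{2.5}$$
where the $k$th filter is built on $[a_k,\bar a_k]$. For a known operator and degrees in $\{0,1\}$, this is a projection estimator.

## 3. Theoretical results

### 3.1. Main result

Define
$$\Lambda_1(\sigma)=\sum_{k\ge1}\sum_{j\ge0}\min\big\{w_k^2q_k^{2j},\ \varepsilon^2\gamma_k^2a_k^{-2}v_{kj}(\sigma)\big\}, \tag{3.1}$$
$$S(t,\sigma)=\sum_{k\ge1}\sum_{j\ge1}w_k^2q_k^{2j}\,\mathbf 1\{w_k^2v_{kj}(\sigma)>t\},\qquad \Lambda_2(\sigma)=\inf_{t>0}\{t+S(t,\sigma)\}. \tag{3.2}$$
Put $\Lambda=\Lambda_1+\Lambda_2$. These quantities are finite and nondecreasing in $\sigma$.

For $t>0$, let $K_k$ be the smallest $j\ge0$ such that
$$w_k^2q_k^{2j}\le\varepsilon^2\gamma_k^2a_k^{-2}v_{kj}(4\sigma)\qquad\text{or}\qquad\big(j\ge1\ \text{ and }\ w_k^2v_{kj}(4\sigma)>t\big). \tag{3.3}$$
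It is finite, since $v_{kj}\to\infty$ as $j\to\infty$.

**Theorem 1.** *Assume (2.2). There is a constant $c>0$, depending only on $D$, such that for all $\varepsilon\ge0$ and $\sigma>0$,*
$$c\,\Lambda\Big(\frac{\sigma}{8D}\Big)\le R\le 20D^2\Lambda(4\sigma).$$
*For every $t>0$, the estimator (2.5) with the degrees (3.3) has maximal risk at most $20D^2\{\Lambda_1(4\sigma)+t+S(t,4\sigma)\}$.*

The terms $j=0$ in (3.1) add up to $\sum_k\gamma_k^2\min(\rho_k^2,\varepsilon^2a_k^{-2})$, which is the classical order of the risk for a known operator. The terms $j\ge1$ give the cost of the noise in the eigenvalues. Each pair $(k,j)$ is either left out, at the price of a squared bias $w_k^2q_k^{2j}$, or included, at the price of a variance proportional to $v_{kj}$.

### 3.2. Rates of convergence

In this subsection the basis is trigonometric on $[0,1]$:
$$\phi_1=1,\qquad\phi_{2m}(z)=\sqrt2\cos2\pi mz,\qquad\phi_{2m+1}(z)=\sqrt2\sin2\pi mz.$$
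We assume that
$$\rho_k=Lk^{-s},\quad a_k=d_0k^{-\beta},\quad s>\tfrac12,\quad\beta>0,\quad 0\le\varepsilon\le1,\quad0<\sigma\le\tfrac12. \tag{3.4}$$
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\varepsilon$ or $\sigma$.

Consider first the mildly ill-posed class of Marteau (2009), for which $\bar a_k=d_1k^{-\beta}$ with $d_1>d_0$. Put
$$\lambda=\log\frac{\sqrt{d_1}+\sqrt{d_0}}{\sqrt{d_1}-\sqrt{d_0}},\qquad G_\alpha(\ell)=(1+\ell)^{(\alpha+1)/4}\exp\big(-2\sqrt{\alpha\lambda\ell}\,\big).$$

**Theorem 2.** *Assume (3.4) and $\bar a_k=d_1k^{-\beta}$ with $d_1>d_0$. Let $F(\theta)=f(z_0)$ for some $z_0\in[0,1]$. Then*
$$R\asymp\varepsilon^{\frac{2s-1}{s+\beta}}+\sigma^2+\sigma^\alpha G_\alpha(\ell),$$
*where*
$$\alpha=\frac{2s-1}{\beta},\qquad\ell=\log_+\min\big\{\sigma^{-1/\beta},\ \sigma^{2+2s/\beta}\varepsilon^{-2}\big\}.$$

When $\sigma=O(\varepsilon)$, only the first term matters. When $s<\beta+1/2$ and $\varepsilon\le\sigma^{1+s/\beta}$, the last term dominates. The ratio $d_1/d_0$, which usually affects only the constants, then enters the rate.

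The same phenomenon occurs for global losses. Let $R_r$ be the minimax risk over $\Theta\times\mathcal B$ for the loss $\|\hat f-f\|_{L^r}^2$.

**Theorem 3.** *Assume (3.4), $\bar a_k=d_1k^{-\beta}$ with $d_1>d_0$, and $\varepsilon\le\sigma^{1+(2s+1)/(2\beta)}$. For $2<r\le\infty$, put $\alpha=(2s-1+2/r)/\beta$ and $\ell=\beta^{-1}\log(1/\sigma)$. Then*
$$R_r\asymp\sigma^2+\sigma^\alpha\ell^{\alpha/4}e^{-2\sqrt{\alpha\lambda\ell}}\quad(r<\infty),\qquad R_\infty\asymp\sigma^2+\sigma^\alpha G_\alpha(\ell).$$

For $r=2$ the rate is $\sigma^2+\sigma^{2s/\beta}$, with no exponential factor (Johannes and Schwarz, 2013). The quadratic loss is thus exceptional among the losses with $r\ge2$.

Suppose next that the leading behavior of the eigenvalues is known, and only a correction of lower order is unknown.

**Theorem 4.** *Assume (3.4) and $\bar a_k=a_k(1+d_2k^{-\kappa})$ with $d_2,\kappa>0$. For $F(\theta)=f(z_0)$,*
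$$R\asymp\sigma^2+\max_{j\ge0}\,(\varepsilon\sigma^j)^{\frac{2s-1+2\kappa j}{s+\beta+(\beta+\kappa)j}}+\max_{j>s/\beta}\,\sigma^{\frac{2j(2s-1+2\kappa j)}{2(\beta+\kappa)j-1}},$$
*where the maxima are over integers.*

The following simple bounds allow a comparison with the usual procedures.

**Proposition 1.** *Consider the setting of Section 2.1.*

*(i) An estimator that depends only on $y$ and $x_1,\dots,x_{M+1}$, with $M$ as in (2.4), has for every $n$ a maximal risk of at least*
$$\tfrac14\,\mathbb P_{b=a}(M<n)\sum_{k>n}w_k^2(1-a_k/\bar a_k)^2.$$

*(ii) A finite sum $\sum_k\gamma_ky_k\tilde h_k(x_k)$ with $|\tilde h_k|\le1/\sigma$ has a maximal risk of at least $\frac14\sum_{k:\,a_k\le\sigma/2}w_k^2$.*

Part (ii) covers the filter $x^{-1}\mathbf 1\{|x|\ge\sigma\}$. Under (3.4), $\mathbb P(M<n)\to1$ as $\sigma\to0$ for $n=\lceil\sigma^{-1/\beta}\rceil$. In the setting of Theorem 2, both kinds of procedure therefore have risk $\gtrsim\sigma^\alpha$. If $s<\beta+1/2$ and $\varepsilon\le\sigma^{1+s/\beta+\delta}$ for some $\delta>0$, they miss the minimax rate by more than any power of $\log(1/\sigma)$.

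In the setting of Theorem 4, the stopping rule costs at least a constant times $\sigma^{(2s-1+2\kappa)/\beta}$, and the loss can be polynomial. For $\varepsilon=0$, $s=1$, $\beta=2$ and $\kappa=1/4$, this bound is $\sigma^{3/4}$, while $R\asymp\sigma^{6/7}$.

### 3.3. Conclusion

An observation $x_k$ with $k>M$ may say very little about $b_k$. Many such observations together still determine weighted averages of low-degree polynomials in the $b_k$, and a linear functional needs only these averages. In Theorem 2, the degrees that matter are of order $\sqrt\ell$. They are used at frequencies where $\log(\sigma/b_k)$ is also of order $\sqrt\ell$.

The results require known singular vectors and known intervals $[a_k,\bar a_k]$, and Theorem 3 is restricted to small $\varepsilon$. The degrees (3.3) also depend on the ellipsoid. We leave open their data-driven choice, for instance by a risk hull.

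## 4. Technical lemmas

Lemmas 1 and 3 concern a single coordinate of (2.1), and we omit the index $k$ in them. We use three classical properties of Chebyshev polynomials (Rivlin, 1990). For $a<\bar a$:

- $\max_{[a,\bar a]}|r_K|=2q^K/(1+q^{2K})$, which lies between $q^K$ and $2q^K$.
- No polynomial of degree at most $K$ with value $1$ at $0$ has a smaller maximum modulus on $[a,\bar a]$.
- $|r_K|\le1$ on the filled ellipse $\{z\in\mathbb C:|z-a|+|z-\bar a|\le a+\bar a\}$.

The last property and the bound $2q^K$ also hold when $a=\bar a$.

**Lemma 1.** *Let $\hat\theta=y\,h_K(x)$ and $b\in[a,\bar a]$. Then $\mathbb E\hat\theta=\theta(1-r_K(b))$ and*
$$\operatorname{Var}\hat\theta\le16\varepsilon^2a^{-2}\sum_{0\le j<K}v_j(2\sigma)+16D^2\theta^2\sum_{1\le j<K}v_j(2\sigma).$$

**Proof.** Since $H_j(u)=\mathbb E(u+i\zeta')^j$, Taylor's formula gives
$$h_K(b+\sigma\zeta)=\sum_{0\le j<K}\frac{P_K^{(j)}(b)}{j!}\,\sigma^jH_j(\zeta).$$
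Hence $\mathbb Eh_K(x)=P_K(b)$, which yields the mean.

The disc $|z-b|\le a/2$ lies in the ellipse above, and $|z|\ge a/2$ on it. Thus $|P_K|\le4/a$ on this disc, and Cauchy's inequality gives $|P_K^{(j)}(b)|/j!\le(4/a)(2/a)^j$. The terms of the expansion are orthogonal, and the $j$th has second moment at most $16a^{-2}v_j(2\sigma)$. To conclude, use
$$\operatorname{Var}\hat\theta=\varepsilon^2\,\mathbb Eh_K(x)^2+b^2\theta^2\operatorname{Var}h_K(x).\qquad\square$$

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent, the law of $Z_k$ depending on a parameter $\tau_k\in\mathcal T_k$. Let $F(\tau)=\sum_kF_k(\tau_k)$ with bounded $F_k$. For each $k$, let $\pi_k$ be a probability measure and $\nu_k$ a signed measure on $\mathcal T_k$ such that, for all bounded measurable $U$,*
$$\nu_k(\mathcal T_k)=0,\qquad|\nu_k|\le\pi_k,\qquad\Big(\int\mathbb E_{\tau_k}U(Z_k)\,d\nu_k\Big)^2\le I_k\int\operatorname{Var}_{\tau_k}U(Z_k)\,d\pi_k. \tag{4.1}$$
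*Then every estimator satisfies*
$$\sup_\tau\mathbb E_\tau\big(\hat F-F(\tau)\big)^2\ge\frac{\big(\sum_k\int F_k\,d\nu_k\big)^2}{8+4\sum_kI_k}.$$

**Proof.** Denote the left-hand side by $Q$. After clipping, we may assume that $\hat F$ is bounded. For $|u|\le1/2$, draw $\tau$ from the probability measure $\bigotimes_k(\pi_k+u\nu_k)$, and write $\mathbb E^u$ for the joint expectation.

The function $B(u)=\mathbb E^u(\hat F-F)$ is a polynomial, bounded by $\sqrt Q$ on $[-1/2,1/2]$. By the mean value theorem, $|B'(u)|\le2\sqrt Q$ for some $u$ in this interval, which we now fix.

Let $U_k(z)$ be the expectation of $\hat F$ under $\mathbb E^u$ when $Z_k$ is replaced by $z$. The pairs $(\tau_k,Z_k)$ are independent, so
$$W_k:=\mathbb E^u[\hat F-F\mid\tau_k,Z_k]=U_k(Z_k)-F_k(\tau_k)+\text{const}.$$
Differentiating the product measure and using $\nu_k(\mathcal T_k)=0$, we get
$$B'(u)=\sum_k\int\big(\mathbb E_{\tau_k}U_k(Z_k)-F_k(\tau_k)\big)\,d\nu_k.$$

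The centered variables $W_k-\mathbb E^uW_k$ are the projections of $\hat F-F$ on mutually orthogonal subspaces. Hence $\sum_k\operatorname{Var}^uW_k\le Q$. Conditioning on $\tau_k$ and using $\pi_k+u\nu_k\ge\pi_k/2$, we also have
$$\operatorname{Var}^uW_k\ge\tfrac12\int\operatorname{Var}_{\tau_k}U_k(Z_k)\,d\pi_k.$$
By (4.1) and the Cauchy–Schwarz inequality,
$$\Big|\sum_k\int F_k\,d\nu_k\Big|\le2\sqrt Q+\Big(2Q\sum_kI_k\Big)^{1/2}.$$
Squaring gives the result. $\square$

**Lemma 3.** *Put $\sigma'=\sigma/(4D)$. Let $m>0$, and let $j\ge0$ satisfy $q^j>0$. Take $\tau=(\theta,b)\in[0,m]\times[a,\bar a]$ and $Z=(y,x)$. In each of the following cases there are measures $\pi,\nu$ that satisfy (4.1) and $\int\theta\,d\nu\ge mq^j/(4D)$:*

*(i) $j\ge1$ and $I=q^{2j}/v_j(\sigma')$;*

*(ii) $\varepsilon>0$ and $I=(ma/\varepsilon)^2q^{2j}/v_j(\sigma')$.*

**Proof.** We first construct a signed measure $\mu$ of total variation $1$ and a probability measure $\omega$ on $[a,\bar a]$ such that, for every smooth $\psi$,
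$$\int\frac{d\mu(b)}{b}\ge\frac{q^j}{\bar a},\qquad\Big(\int\psi\,d\mu\Big)^2\le\Big(\frac{(\bar a-a)^j}{j!}\Big)^2\int(\psi^{(j)})^2\,d\omega. \tag{4.2}$$
For $j=0$, take $\mu=\omega=\delta_a$.

Let $j\ge1$, so that $a<\bar a$. Every polynomial $P$ of degree less than $j$ satisfies $\max_{[a,\bar a]}|1-bP(b)|\ge q^j$. The uniform distance from $1/b$ to these polynomials is therefore at least $q^j/\bar a$. The Hahn–Banach and Riesz theorems give a measure $\mu$ of total variation $1$ that annihilates them and satisfies the first inequality. In particular, $\mu$ has total mass zero. By Taylor's formula at $a$,
$$\int\psi\,d\mu=\int\!\!\int_0^1\frac{(b-a)^j}{j!}\,\psi^{(j)}\big(a+u(b-a)\big)\,j(1-u)^{j-1}du\,d\mu(b).$$
The second inequality follows if $\omega$ is the image of $j(1-u)^{j-1}du\otimes|\mu|$ under $(u,b)\mapsto a+u(b-a)$.

Now use the coordinates $(g,b)$, where $g=b\theta$, and put $\bar g=ma$. If $0\le g\le\bar g$, then $0\le\theta\le m$. For bounded $U$, let $\Psi(g,b)=\mathbb EU(g+\varepsilon\xi,b+\sigma\zeta)$. Differentiating the Gaussian densities gives
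$$\partial_b^j\Psi=\sigma^{-j}\,\mathbb E[U H_j(\zeta)],\qquad\partial_g\partial_b^j\Psi=\varepsilon^{-1}\sigma^{-j}\,\mathbb E[U\xi H_j(\zeta)]\quad(\varepsilon>0).$$
As in the bounds of Bhattacharyya (1946), it follows that
$$(\partial_b^j\Psi)^2\le\frac{j!}{\sigma^{2j}}\operatorname{Var}U\quad(j\ge1),\qquad(\partial_g\partial_b^j\Psi)^2\le\frac{j!}{\varepsilon^2\sigma^{2j}}\operatorname{Var}U\quad(j\ge0). \tag{4.3}$$
Moreover, $\bar a-a=q(\sqrt{\bar a}+\sqrt a)^2\le4Dqa$, so
$$J:=\frac{(\bar a-a)^{2j}}{j!\,\sigma^{2j}}\le\frac{q^{2j}}{v_j(\sigma')}.$$

In case (i), take $\nu=\frac12\delta_{\bar g}\otimes\mu$ and $\pi=\frac12\delta_{\bar g}\otimes(|\mu|+\omega)$. By (4.2) and (4.3), $(\int\Psi\,d\nu)^2\le J\int\operatorname{Var}U\,d\pi$.

In case (ii), take
$$\nu=\tfrac14(\delta_{\bar g}-\delta_0)\otimes\mu,\qquad\pi=\tfrac14(\delta_{\bar g}+\delta_0)\otimes|\mu|+\tfrac12\,\mathrm{Unif}[0,\bar g]\otimes\omega.$$
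Write $\Psi(\bar g,b)-\Psi(0,b)=\int_0^{\bar g}\partial_g\Psi\,dg$. The Cauchy–Schwarz inequality, (4.2) and (4.3) then give $(\int\Psi\,d\nu)^2\le(\bar g/\varepsilon)^2J\int\operatorname{Var}U\,d\pi$.

In both cases $\nu$ has mass zero, $|\nu|\le\pi$, and $\int(g/b)\,d\nu\ge\bar gq^j/(4\bar a)\ge mq^j/(4D)$. $\square$

**Lemma 4.** *Fix $\alpha,\lambda>0$ and $j_0\in\mathbb R$. For the integers $j\ge1$ with $j+j_0>0$, put*
$$g_j(\ell)=j^{\alpha/2}\exp\Big(-2\lambda j-\frac{\alpha\ell}{2(j+j_0)}\Big).$$
*Uniformly in $\ell\ge0$,*
$$\sum_jg_j(\ell)\asymp G_\alpha(\ell),\qquad\max_jg_j(\ell)\asymp(1+\ell)^{-1/4}G_\alpha(\ell).$$
*Both lower bounds use only indices $j\asymp1+\sqrt\ell$. In addition, $G_\alpha(\ell')\asymp G_\alpha(\ell)$ if $\ell'\ge0$ and $|\ell'-\ell|\lesssim1+\sqrt\ell$.*

**Proof.** The claims are clear for bounded $\ell$, so let $\ell$ be large. Put $u=j+j_0$ and $u_*=\sqrt{\alpha\ell/(4\lambda)}$. Then
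$$g_j(\ell)\asymp e^{-2\sqrt{\alpha\lambda\ell}}\,u^{\alpha/2}\exp\big(-2\lambda(u-u_*)^2/u\big).$$
The last exponential is bounded below when $|u-u_*|\le\sqrt{u_*}$. It is at most $\exp(-\lambda(u-u_*)^2/u_*)$ when $u\le2u_*$, and at most $e^{-\lambda u/2}$ when $u>2u_*$. Apart from the first factor, the sum is therefore of order $u_*^{(\alpha+1)/2}$ and the maximum is of order $u_*^{\alpha/2}$. The final claim holds because $\sqrt{\ell'}-\sqrt\ell$ is bounded. $\square$

The last lemma is a form of the inequality of Salem and Zygmund (1954).

**Lemma 5.** *For the trigonometric basis and finitely many independent centered variables $X_k$,*
$$\mathbb E\Big\|\sum_kX_k\phi_k\Big\|_\infty^2\lesssim\sum_k\log^3(2k)\,\mathbb EX_k^2.$$

**Proof.** Let $B_i$ be the part of the sum with $2^{i-1}\le k<2^i$. By Bernstein's inequality for trigonometric polynomials, $\|B_i\|_\infty$ is at most twice the maximum of $|B_i|$ over a grid of $O(2^i)$ points. Symmetrization and the sub-Gaussian maximal inequality give $\mathbb E\|B_i\|_\infty^2\lesssim i\sum_{2^{i-1}\le k<2^i}\mathbb EX_k^2$. Finally, $(\sum_i\|B_i\|_\infty)^2\lesssim\sum_ii^2\|B_i\|_\infty^2$. $\square$

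## 5. Proof of Theorem 1

*Upper bound.* Use the degrees (3.3). By Lemma 1 and the Cauchy–Schwarz inequality, the squared bias of $\hat F$ is at most $4\sum_kw_k^2q_k^{2K_k}$. By (3.3), each $w_k^2q_k^{2K_k}$ is a term of $\Lambda_1(4\sigma)$ or of $S(t,4\sigma)$.

The variance is at most
$$16\sum_k\sum_{j<K_k}\varepsilon^2\gamma_k^2a_k^{-2}v_{kj}(2\sigma)+16D^2\sup_kw_k^2\sum_{1\le j<K_k}v_{kj}(2\sigma).$$
For $j<K_k$, both conditions in (3.3) fail. The first part is therefore at most $16\Lambda_1(4\sigma)$. Since $v_{kj}(2\sigma)=4^{-j}v_{kj}(4\sigma)$, the second part is at most $16D^2t$.

The terms of (2.5) are independent, with absolutely summable means and summable variances, so the series converges almost surely and in $L^2$. Adding the bounds proves the claim on $\hat F$. Taking the infimum over $t$ gives the upper bound on $R$.

*Reduction for the lower bounds.* Let $\mathcal K$ be a finite set of indices, and let $m_k>0$ satisfy $\sum_{k\in\mathcal K}m_k^2/\rho_k^2\le1$. Restrict $\theta_k$ to $[0,m_k]$ for $k\in\mathcal K$. Outside $\mathcal K$, fix $\theta_k=0$ and $b_k=a_k$. The observations outside $\mathcal K$ then have a known law, and averaging an estimator over them does not increase its risk.

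Apply Lemma 2 with the measures of Lemma 3 for some orders $j_k$, changing the sign of $\nu_k$ when $\gamma_k<0$. This gives
$$R\ge\frac{\big(\sum_{k\in\mathcal K}|\gamma_k|m_kq_k^{j_k}\big)^2}{16D^2\big(8+4\sum_{k\in\mathcal K}I_k\big)}. \tag{5.1}$$

*The term $\Lambda_1$.* We may assume that $\varepsilon>0$. Put
$$p_k^2=\max_{j\ge0}\min\big\{w_k^2q_k^{2j},\ \varepsilon^2\gamma_k^2a_k^{-2}v_{kj}(\sigma')\big\}, \tag{5.2}$$
and let $j_k$ attain the maximum. Let $\mathcal K$ be a finite set on which $p_k>0$, and set
$$p^2=\sum_{k\in\mathcal K}p_k^2,\qquad m_k=\frac{p_k^2}{p\,|\gamma_k|\,q_k^{j_k}}.$$
The first entry of the minimum shows that $m_k/\rho_k\le p_k/p$. The second shows that $I_k\le p_k^2/p^2$ in Lemma 3(ii). Hence (5.1) gives $p^2\le192D^2R$. Letting $\mathcal K$ grow, we get $\sum_kp_k^2\le192D^2R$.

Fix $k$, and let $j^*\le\infty$ be the first $j$ at which the first entry in (5.2) does not exceed the second. The $(k,j)$ term of $\Lambda_1(\sigma'/2)$ is at most $4^{-j}p_k^2$ for $j<j^*$, and at most $\bar q^{\,2(j-j^*)}p_k^2$ for $j\ge j^*$. Consequently,
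$$\Lambda_1(\sigma'/2)\le\Big(\frac43+\frac1{1-\bar q^2}\Big)192D^2R.$$

*The term $\Lambda_2$.* Fix $t>192D^2R$. For each $k$ with $w_kq_k>0$, let $j_k$ be the smallest $j\ge1$ such that $w_k^2v_{kj}(\sigma')>t$. For a finite set $\mathcal K$ of such indices, put
$$S_0=\sum_{k\in\mathcal K}w_k^2q_k^{2j_k},\qquad m_k=\rho_kw_kq_k^{j_k}/\sqrt{S_0}.$$
In Lemma 3(i) we have $I_k\le w_k^2q_k^{2j_k}/t$. By (5.1),
$$R\ge\frac{S_0}{16D^2(8+4S_0/t)}\ge\frac{\min(S_0,t)}{192D^2}.$$
The choice of $t$ forces $S_0\le192D^2R$. Let $\mathcal K$ grow and sum over $j\ge j_k$. This gives $S(t,\sigma')\le192D^2R/(1-\bar q^2)$. Letting $t$ decrease to $192D^2R$, we obtain
$$\Lambda_2(\sigma')\le\Big(1+\frac1{1-\bar q^2}\Big)192D^2R.$$
Since $\Lambda_2$ is nondecreasing and $\sigma'/2=\sigma/(8D)$, the theorem follows. $\square$

## 6. Proofs of the remaining results

Put $N=\sigma^{-1/\beta}$. By Theorem 1, we have to evaluate $\Lambda$ at a fixed multiple of $\sigma$, and we omit this argument from the notation. Under (3.4),
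$$v_{kj}=j!\,c_*^j\,(k/N)^{2\beta j} \tag{6.1}$$
for some constant $c_*>0$. We often use $(j/e)^j\le j!\le j^j$. Since $S$ is nonincreasing in $t$,
$$\Lambda_2\ge\min\{t,S(t)\}\quad\text{for every }t>0. \tag{6.2}$$

For point evaluation, $|\gamma_k|\le\sqrt2$. Also, $|\gamma_k|\ge1$ for $k=1$ and for at least one index in each pair $\{2m,2m+1\}$. The quantity $\Lambda$ is nondecreasing in each $|\gamma_k|$ and homogeneous of degree two in $\gamma$. Our lower bounds use only the index $k=1$ or tails of sums of powers of $k$. In Theorems 2 and 4 we may therefore compute as if $\gamma_k=1$.

Take for $t$ in (6.2) a small multiple of $\sigma^2$, and keep only the term $k=j=1$ of $S(t)$. This shows that $\Lambda_2\gtrsim\sigma^2$ in both theorems.

### 6.1. Proof of Theorem 2

Here $q_k=q=e^{-\lambda}$ and $N^{1-2s}=\sigma^\alpha$.

*The term $\Lambda_1$.* It vanishes if $\varepsilon=0$. Otherwise put $N_1=N^{-2s-2\beta}\varepsilon^{-2}$ and $j_0=1+s/\beta$. Let $V_j$ be the sum over $k$ in (3.1) for fixed $j$. The first entry of the minimum decreases in $k$ and the second increases. They agree at a real number $n_j>0$, and uniformly in $j$,
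$$q^{2j}\max(n_j,1)^{1-2s}\lesssim V_j\lesssim q^{2j}n_j^{1-2s},\qquad\Big(\frac{n_j}{N}\Big)^{2\beta(j+j_0)}=\frac{L^2d_0^2N_1q^{2j}}{j!\,c_*^j}.$$
Thus $V_0\asymp\varepsilon^{(2s-1)/(s+\beta)}=\sigma^\alpha N_1^{-\alpha/(2j_0)}$. Uniformly in $j\ge1$,
$$n_j\asymp Nj^{-\frac1{2\beta}}N_1^{\frac1{2\beta(j+j_0)}},\qquad q^{2j}n_j^{1-2s}\asymp\sigma^\alpha j^{\alpha/2}q^{2j}N_1^{-\frac{\alpha}{2(j+j_0)}}.$$

If $N_1<1$, it follows that $\Lambda_1\asymp V_0\gtrsim\sigma^\alpha$. If $N_1\ge1$, then $n_j\gtrsim1$ for $j\asymp1+\sqrt{\log N_1}$, and Lemma 4 gives $\sum_{j\ge1}V_j\asymp\sigma^\alpha G_\alpha(\log N_1)$. In both cases,
$$\Lambda_1\asymp\varepsilon^{\frac{2s-1}{s+\beta}}+\sigma^\alpha G_\alpha(\log_+N_1).$$

*The term $\Lambda_2$.* Write $t=L^2N^{-2s}e^{\ell'}$ with $\ell'\ge0$. For $j>s/\beta$, the indicator in (3.2) equals one exactly when $k>n_j'$, where
$$(n_j'/N)^{2\beta(j-s/\beta)}=e^{\ell'}/(j!\,c_*^j).$$
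Repeat the previous computation with $j_0=-s/\beta$. It shows that the orders $j>s/\beta$ contribute $\asymp\sigma^\alpha G_\alpha(\ell')$ to $S(t)$.

Taking $\ell'=\log N$ in (6.2) gives $\Lambda_2\gtrsim\sigma^\alpha G_\alpha(\log N)$, because $G_\alpha$ is bounded.

For the upper bound, take $\ell'=\log_+(NG_\alpha(\log N))$. Then $t\lesssim\sigma^\alpha G_\alpha(\log N)$, and $G_\alpha(\ell')\asymp G_\alpha(\log N)$ by Lemma 4. For $1\le j\le s/\beta$ we have $w_k^2v_{kj}\lesssim\sigma^2$ for all $k$. Adding a large multiple of $\sigma^2$ to $t$ removes these orders from $S(t)$ and does not increase the others. Hence
$$\Lambda_2\asymp\sigma^2+\sigma^\alpha G_\alpha(\log N).$$

Finally, $G_\alpha$ is positive, continuous and eventually decreasing. Therefore $G_\alpha(\ell_1)+G_\alpha(\ell_2)\asymp G_\alpha(\min(\ell_1,\ell_2))$, which completes the proof. $\square$

### 6.2. Proof of Theorem 3

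Put $\eta=1-2/r$. Then $\ell=\log N$, $N^{\eta-2s}=\sigma^\alpha$ and $\varepsilon^2\le N^{-2s-2\beta-1}$.

Theorem 1, applied to $F(\theta)=\theta_1$, gives $R_r\gtrsim\sigma^2$. The zero estimator gives $R_r\lesssim1$. We may thus assume that $\sigma$ is small. Call a quantity *negligible* if it is $O(\sigma^\alpha e^{-2\sqrt{\alpha\lambda\ell}})$.

*Lower bound.* For $r=\infty$ it follows from Theorem 2. Let $r<\infty$, with conjugate exponent $r'$. Using Lemma 4 with $j_0=0$, choose $j\asymp\sqrt\ell$ such that $g_j(\ell)\asymp\ell^{\alpha/4}e^{-2\sqrt{\alpha\lambda\ell}}$. Set
$$n=\big\lceil C_0Nj^{-1/(2\beta)}e^{\ell/(2\beta j)}\big\rceil,\qquad F(\theta)=\sum_{n<k\le2n}\theta_k.$$
By (6.1), $v_{kj}\ge(c_*C_0^{2\beta}/e)^jN$ for $k>n$. On the other hand $n\le2C_0Ne^{O(j)}$, where the exponent does not depend on $C_0$. For $C_0$ large and $\sigma$ small, we therefore have $w_k^2v_{kj}>n^{1-2s}$ whenever $n<k\le2n$. By Theorem 1 and (6.2), the minimax risk for $F$ is $\gtrsim n^{1-2s}q^{2j}$.

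The function $\sum_{n<k\le2n}\phi_k(z)$ is $O(\min\{n,1/\operatorname{dist}(z,\mathbb Z)\})$, so its $L^{r'}$ norm is $O(n^{1/r})$. Hölder's inequality gives
$$R_r\gtrsim n^{\eta-2s}q^{2j}\asymp\sigma^\alpha g_j(\ell).$$

*Choice of the degrees.* Put $n_-=Ne^{-\sqrt\ell}$, $n_+=Ne^{C_1\sqrt\ell}$ and $\ell'=\ell-C_2\sqrt\ell$. The constant $C_1$ will be chosen first, and then $C_2$. Define $\hat\theta_k$ by (2.5) with
$$K_k=\begin{cases}\lceil(N/k)^\beta\rceil,&k\le n_-,\\ \min\{j\ge1:\ v_{kj}(4\sigma)>e^{\ell'}\},&n_-<k\le n_+,\\0,&k>n_+.\end{cases}$$

*Bias.* The bias function has coefficients bounded by $2q^{K_k}|\theta_k|$. For $r<\infty$, the Sobolev embedding $H^{\eta/2}\subset L^r$ bounds its squared norm by a constant times $\sup_kk^{\eta-2s}q^{2K_k}$. For $r=\infty$, the Cauchy–Schwarz inequality bounds it by a constant times $\sum_kk^{-2s}q^{2K_k}$.

- For $k\le n_-$ we have $q^{2K_k}\lesssim(k/N)^p$ for every fixed $p$. These indices make a negligible contribution.
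- The indices $k>n_+$ contribute $O(n_+^{\eta-2s})$, which is negligible if $C_1$ is large.
- If $n_-<k\le n_+$ and $K_k=j$, then (6.1) gives $k\gtrsim Nj^{-1/(2\beta)}e^{\ell'/(2\beta j)}$. The indices of degree $j$ therefore contribute $O(\sigma^\alpha g_j(\ell'))$.

We take the maximum over $j$ when $r<\infty$, and the sum when $r=\infty$. By Lemma 4, the squared bias is at most of the order claimed.

*Low frequencies.* Let $\hat f_1=\sum_{k\le n_-}\hat\theta_k\phi_k$. For $k\le n_-$ and $j<K_k$, successive terms $v_{kj}(2\sigma)$ have ratio $O((k/N)^\beta)=o(1)$. Hence $\sum_{1\le j<K_k}v_{kj}(2\sigma)\lesssim\sigma^2k^{2\beta}$. By Lemmas 1 and 5,
$$\mathbb E\|\hat f_1-\mathbb E\hat f_1\|_\infty^2\lesssim\sigma^2\max_{k\le N}k^{2\beta-2s}\log^3(2k)+\ell^3\varepsilon^2N^{2\beta+1}\lesssim\sigma^2+\ell^3N^{-2s}.$$
The last term is negligible because $\eta>0$.

*Middle frequencies.* Let $\tilde f_2=\sum_{n_-<k\le n_+}\hat\theta_k\phi_k$ and $f_2=\mathbb E\tilde f_2$. Here $\sum_{1\le j<K_k}v_{kj}(2\sigma)\le e^{\ell'}$, so
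$$\mathbb E\|\tilde f_2-f_2\|_\infty^2\lesssim\ell^3e^{\ell'}\big(n_-^{-2s}+\varepsilon^2n_+^{2\beta+1}\big)\lesssim N^{1-2s}e^{(C_3-C_2)\sqrt\ell},$$
where $C_3$ does not depend on $C_2$.

Since $|r_K|\le1$ on $[a,\bar a]$, we have $\|f_2\|_2\le2Ln_-^{-s}$. Among the functions in the span of $\{\phi_k:n_-<k\le n_+\}$ that satisfy this $L^2$ bound, choose measurably one, $\hat f_2$, that is closest to $\tilde f_2$ in the uniform norm. Then
$$\|\hat f_2-f_2\|_\infty\le2\|\tilde f_2-f_2\|_\infty,\qquad\|\hat f_2-f_2\|_2\le4Ln_-^{-s}.$$
The inequality $\|\cdot\|_r\le\|\cdot\|_\infty^\eta\|\cdot\|_2^{1-\eta}$ and Jensen's inequality give
$$\mathbb E\|\hat f_2-f_2\|_r^2\lesssim\sigma^\alpha\exp\big\{(\eta(C_3-C_2)+2s)\sqrt\ell\big\}.$$
This is negligible if $C_2$ is large. The estimator $\hat f_1+\hat f_2$ therefore attains the stated rate. $\square$

### 6.3. Proof of Theorem 4

Here $q_k\asymp k^{-\kappa}$. We first show that, for a large fixed $J$, the orders $j\ge J$ contribute $O(\sigma^2)$ to $\Lambda_1$, and also to $S(t)$ when $t\ge L^2\sigma^2$. Put $k_0=\sigma^{-1/(2\beta)}$ and $j_1=1/(2c_*\sqrt\sigma)$.

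- The pairs with $k>k_0$ contribute $O(k_0^{-2\kappa J})$.
- The pairs with $j>j_1$ contribute $O(\bar q^{\,2j_1})$.
- For $k\le k_0$ and $J\le j\le j_1$, (6.1) gives $v_{kj}\le(c_*j\sigma)^j\le(\sqrt\sigma/2)^j$. These pairs contribute $O(k_0^{2\beta+1}\sigma^{J/2})$ to $\Lambda_1$. They contribute nothing to $S(t)$ if $J\ge4$.

All three bounds are $O(\sigma^2)$ when $J$ is large. The exponents of $\sigma$ in the statement tend to infinity with $j$. After enlarging $J$, the terms with $j\ge J$ in the statement are also at most $\sigma^2$.

Now fix $j<J$. The terms of order $j$ in $\Lambda_1$ are of order $\min\{k^{-2s-2\kappa j},\varepsilon^2\sigma^{2j}k^{2\beta(j+1)}\}$. For $\varepsilon>0$ their sum is of order $n^{1-2s-2\kappa j}$, where $n=(\varepsilon\sigma^j)^{-1/(s+\beta+(\beta+\kappa)j)}\ge1$. This gives the first maximum.

As in Section 6.1, the orders $1\le j\le s/\beta$ are absent from $S(t)$ when $t$ exceeds a large multiple of $\sigma^2$. For $s/\beta<j<J$, put
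$$n_j=\sigma^{-2j/(2(\beta+\kappa)j-1)},\qquad t_j=n_j^{1-2s-2\kappa j}=\sigma^{2j}n_j^{2\beta j-2s}.$$
At $t=t_j$, the indicator of order $j$ equals one exactly when $k$ exceeds a constant multiple of $n_j$. This order therefore contributes $\asymp t_j$ to $S(t_j)$, and (6.2) gives $\Lambda_2\gtrsim t_j$. Taking $t=C\sigma^2+\max_jt_j$ with $C$ large gives the matching upper bound. $\square$

### 6.4. Proof of Proposition 1

(i) Let $\theta\in\Theta$ be supported on $\{k>n\}$, and let $b=a$. Define a second pair by $\theta_k'=\theta_ka_k/\bar a_k$ and $b_k'=\bar a_k$ for $k>n$, leaving the other coordinates unchanged. The law of $(y,x_1,\dots,x_n)$ is the same under both pairs.

The event $\{M<n\}$ depends only on these data, and so does the estimator on that event. The larger of the two risks is therefore at least $\frac14\mathbb P(M<n)(F(\theta)-F(\theta'))^2$. It remains to maximize over $\theta$.

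(ii) Take $b=a$. If $a_k\le\sigma/2$, then $|a_k\mathbb E\tilde h_k(x_k)-1|\ge1/2$. Maximizing the squared bias over $\theta\in\Theta$ gives the bound. $\square$

## References

Andrews, I., Armstrong, T.B., 2017. Unbiased instrumental variables estimation under known first-stage sign. Quant. Econ. 8, 479–503.

Bhattacharyya, A., 1946. On some analogues of the amount of information and their use in statistical estimation. Sankhyā 8, 1–14.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Cavalier, L., Golubev, Y., 2006. Risk hull method and regularization by projections of ill-posed inverse problems. Ann. Statist. 34, 1653–1677.

Cavalier, L., Hengartner, N.W., 2005. Adaptive estimation for inverse problems with noisy operators. Inverse Problems 21, 1345–1361.

Cavalier, L., Raimondo, M., 2007. Wavelet deconvolution with noisy eigenvalues. IEEE Trans. Signal Process. 55, 2414–2424.

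Comte, F., Lacour, C., 2010. Pointwise deconvolution with unknown error distribution. C. R. Math. Acad. Sci. Paris 348, 323–326.

Dattner, I., Reiß, M., Trabs, M., 2016. Adaptive quantile estimation in deconvolution with unknown error distribution. Bernoulli 22, 143–192.

Delattre, S., Hoffmann, M., Picard, D., Vareschi, T., 2012. Blockwise SVD with error in the operator and application to blind deconvolution. Electron. J. Statist. 6, 2274–2308.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.

Efromovich, S., Koltchinskii, V., 2001. On inverse problems with unknown operators. IEEE Trans. Inform. Theory 47, 2876–2893.

Hájek, J., 1968. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist. 39, 325–346.

Hoffmann, M., Reiß, M., 2008. Nonlinear estimation for linear inverse problems with error in the operator. Ann. Statist. 36, 310–336.

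Ibragimov, I.A., Khasminskii, R.Z., 1985. On nonparametric estimation of the value of a linear functional in Gaussian white noise. Theory Probab. Appl. 29, 18–32.

Johannes, J., Schwarz, M., 2013. Adaptive Gaussian inverse regression with partially unknown operator. Comm. Statist. Theory Methods 42, 1343–1362.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Marteau, C., 2009. On the stability of the risk hull method for projection estimators. J. Statist. Plann. Inference 139, 1821–1835.

Neumann, M.H., 1997. On the effect of estimating the error density in nonparametric deconvolution. J. Nonparametr. Statist. 7, 307–330.

Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rivlin, T.J., 1990. Chebyshev Polynomials, second ed. Wiley, New York.

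Salem, R., Zygmund, A., 1954. Some properties of trigonometric series whose terms have random signs. Acta Math. 91, 245–301.

Stefanski, L.A., 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods 18, 4335–4358.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 857–883.
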